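# Optimal Prevention and Treatment in a Multi-Group Macroeconomic-Epidemiological Model Can Approximate Any Smooth Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a planner who taxes income to finance prevention, treatment or both in an SIS model with finitely many groups, all subject to the same policy. Under any constant policy this model converges to a steady state. We show that its optimal policy can instead follow any smooth flow on a closed manifold, with an arbitrarily small error in the law of motion. The discount rate and the loss function are fixed in advance, and only the groups and their infection and recovery rates are chosen. The result holds for open sets of parameters and initial conditions. It requires that prevention be imperfect and that the loss be smooth, increasing, convex in the instruments, and nondegenerate over the range of policies concerned. If the flow is run slowly enough, optimal paths from these initial conditions are unique, and they can be chaotic. The mix of prevention and treatment, by contrast, obeys a rule which is the same for every population structure.

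## 1 Introduction

Endemic infections keep people out of work year after year, and so erode the tax base from which health programs are paid. Governments must therefore decide how their effort should change over time, and how to divide it between prevention and treatment. Since Sanders (1971) and Sethi (1974), these questions have mostly been studied in a homogeneous population, by locating steady states and describing the paths which approach them (Goldman and Lightwood, 2002; Gersovitz and Hammer, 2004; Rowthorn and Toxvaerd, 2012; Goenka et al., 2014). La Torre et al. (2019) do so in a susceptible-infected-susceptible (SIS) economy where policy is financed by taxing the healthy. They conclude that the optimal tax converges monotonically, upwards under prevention and downwards under treatment.

Actual populations are heterogeneous, and one would like to know which conclusions survive. Convergence seems a safe candidate, since under a constant policy the SIS model converges however many groups it has (Lajmanovich and Yorke, 1976). We show that convergence fails, and that any smooth dynamics can approximately take its place.

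Fix a discount rate and a loss function satisfying the conditions of section 3, for example the loss of La Torre et al. (2019). Suppose that prevention cannot block all transmission. Take any smooth flow on a closed manifold, and assign smoothly to its points policy intensities in a range where the loss is nondegenerate. Our main result (Proposition 5) gives an open set of SIS economies in which every optimal path from an open set of initial states obeys this law of motion forever, up to an error as small as we wish. Optimal policy can thus cycle with approximately any shape and period. If the flow is slowed down enough, optimal paths are unique, and can have positive topological entropy (Proposition 6). This holds under prevention, under treatment, and when both are chosen together. What does survive heterogeneity is a rule for the mix of the two instruments (Proposition 7).

The closest earlier results are the indeterminacy theorems of Boldrin and Montrucchio (1986) and Sorger (1990). They make a prescribed dynamics optimal by constructing a suitable objective, and we borrow their idea of working backwards from the Bellman equation. Here, however, the objective is given and sees the state only through aggregate prevalence. We may choose only positive population shares and rates in an order-preserving system. Smale (1976) embeds arbitrary dynamics in models of competing species, without optimization. Particular fluctuations are also known in epidemiology. Goenka and Liu (2012) obtain cycles and chaos in discrete time, where the disease dynamics itself fluctuates, and Sheffield (2020) shows that alternating policies are best in a linearized SEIR model. We know of no earlier indeterminacy theorem for the optimal control of a disease.

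Sections 2 and 3 present the model. Section 4 makes a given policy rule optimal in an auxiliary problem, section 5 builds an SIS population which imitates that problem, and section 6 shows that the two have nearly the same solutions. Section 7 derives the main result, section 8 compares prevention and treatment, and section 9 concludes. Each of our propositions follows the argument which proves it.

## 2 The Baseline Multi-Group SIS Model

There are $n$ groups with population shares $N_i>0$ summing to one. The infected fraction of group $i$ is $x_i$, and aggregate prevalence is $I=\sum_iN_ix_i$. Prevention $p\in[0,\bar p]$ and treatment $v\in[0,\bar v]$ apply equally to all groups:
$$\dot x_i=(1-p)(1-x_i)\sum_j\alpha_{ij}x_j-(1+v)\delta_ix_i.\tag{1}$$
An *economy* is a list of shares $N_i$, infection rates $\alpha_{ij}>0$ and recovery rates $\delta_i>0$. We assume that $\bar p<1$ and that $\bar p,\bar v$ are not both zero. Setting $\bar v=0$ gives pure prevention, and setting $\bar p=0$ gives pure treatment.

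We write $q=1-p$, $w=1+v$ and $u=(q,w)\in U=[1-\bar p,1]\times[1,1+\bar v]$. Policy multiplies the basic reproduction number by
$$r=q/w\in[r_-,1],\qquad r_-=\frac{1-\bar p}{1+\bar v}>0,$$
so a lower $r$ means a more intense intervention. The following benchmark is due to Lajmanovich and Yorke (1976).

**Proposition 1.** *Under a constant policy, let $\mathcal R_0$ be $r$ times the spectral radius of $(\alpha_{ij}/\delta_i)$. If $\mathcal R_0\le1$, all paths converge to zero. Otherwise all nonzero paths converge to a unique endemic equilibrium.*

## 3 The Optimal Control Model

As in La Torre et al. (2019), output is $1-I$ and the tax rate $\tau$ balances the budget: $\tau(1-I)=p(1-I)+vI$. Given $\rho>0$ and an initial state in $[0,1]^n$, the planner chooses a measurable policy $u_t\in U$ to solve
$$\min\ \mathcal C=\int_0^\infty e^{-\rho t}\ell(I_t,u_t)\,dt\qquad\text{subject to (1)}.\tag{2}$$

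**(A)** The loss $\ell$ is smooth near $[0,1]\times U$ and convex in $u$. For $0<I<1$, the derivatives $\ell_I$, $\ell_p=-\ell_q$ and $\ell_v=\ell_w$ are positive.

The leading example is the loss of La Torre et al. (2019),
$$\ell=\tfrac12I^2(1+p+v)^2.\tag{3}$$
Policies form a weak-$*$ compact set, (1) is affine in $u$, and $\mathcal C$ is lower semicontinuous by convexity. Hence optimal paths exist, and their tails and locally uniform limits are optimal.

We call a compact interval $J\subset(r_-,1)$ *regular* if there are a loss level $\bar\ell=\ell(I^+,(1,1))$, with $0<I^+<1$, and smooth functions $h\in(0,1)$, $\mu>0$ and $u^*=(q^*,w^*)\in U$ on $J$ with the following properties.

**(R1)** $q^*(r)/w^*(r)=r$ and $\ell(h(r),u^*(r))=\bar\ell$.

**(R2)** $u^*(r)$ is a nondegenerate minimizer over $U$ of $\ell(h(r),u)+\mu(r)(q-rw)$. That is, a fixed nonempty set of instruments is interior, the Hessian in these instruments is positive definite, and any other available instrument is at a bound with a nonzero multiplier.

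Thus $u^*(r)$ is the cheapest way to achieve $r$, and $h$ is an indifference curve. With a single instrument in which $\ell$ has a positive second derivative, every $J$ close enough to $1$ is regular. For (3), every $J\subset(r_-,1)$ is regular under pure prevention, with $h=I^+/(2-r)$, and under pure treatment, with $h=I^+r$. With both instruments, every $J\subset(1-\bar p,1)$ is regular for (3), with $u^*=(r,1)$.

For $y\in\mathbb R^2$ define
$$H(I,y)=\min_{u\in U}\{\ell(I,u)+y\cdot u\}.$$
By (R2), convexity and the implicit function theorem, near the arc $\{(h(r),\mu(r)(1,-r)):r\in J\}$ the minimizer $\hat u(I,y)$ is unique and smooth. There $H_I=\ell_I$, $H_y=\hat u$, and for some $c>0$
$$\ell(I,u)+y\cdot u\ge H(I,y)+c|u-\hat u(I,y)|^2\qquad(u\in U).\tag{4}$$
Differentiating $H(h,\mu(1,-r))=\bar\ell$ gives $h'=\mu w^*/\ell_I>0$.

In sections 4–7 we assume (A) and fix $\rho>0$ and a regular interval $J$.

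## 4 An Auxiliary Problem

Fix rates $\omega_1,\dots,\omega_d>0$ and consider the moving averages of past policy
$$\dot z_j=\omega_j(q-wz_j)=\omega_jw\,(r-z_j).\tag{5}$$
A *rule* is a smooth function $\kappa$ from $\mathbb R^d$ into a compact subset of $\operatorname{int}J$. The policy $u=u^*(\kappa(z))$ generates the vector field
$$f^\kappa_j(z)=\omega_jw^*(\kappa(z))\,(\kappa(z)-z_j).$$
For uniqueness only, we will use the following condition.

**(L)** On $[r_-,1]^d$, all eigenvalues of the symmetric part of $Df^\kappa$ are less than $\rho/2$.

Add one more average $z_0$, with a large rate $\omega_0=M$. Write $Z=(z_0,z)$ and denote the resulting system (5) by $\dot Z=f(Z,u)$. It leaves $B=[r_-,1]^{d+1}$ invariant. Let $B'$ be a slightly larger box in the positive orthant. We seek a function $G(Z)$ such that, if prevalence were $G(Z)$, the planner would approximately follow the rule. Unmarked sums in this section run over $1\le j\le d$.

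We first extend the indifference curve. Choose a compact interval $J_0\subset\operatorname{int}J$ whose interior contains the closure of the range of $\kappa$. By (A), the function $\ell^*(I,r)=\min\{\ell(I,u):q=rw\}$ is strictly increasing in $I$ and decreasing in $r$. Also $\ell^*(h(r),r)=\bar\ell$ on $J$, and $\ell^*(I^+,r)\ge\bar\ell$ everywhere.

We can therefore choose a smooth $\tilde h$ near $[r_-,1]$, with values in $(0,1)$ and $\tilde h'>0$, such that $\tilde h=h$ on $J_0$ and $\ell^*(\tilde h(r),r)>\bar\ell$ elsewhere in $[r_-,1]$. To do so, let it fall more slowly than $h$ to the left of $J_0$, staying above $\min_Jh$. To the right, let it rise faster than $h$ and pass $I^+$ within $J$.

By the minimax theorem, $\ell^*(I,r)=\sup_{\mu\in\mathbb R}H(I,\mu(1,-r))$. Since $H$ is concave in $y$, a partition of unity gives a smooth $\tilde\mu$, equal to $\mu$ on $J$, such that
$$H(\tilde h(r),\tilde\mu(r)(1,-r))>\bar\ell\tag{6}$$
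for all $r\notin J_0$ in a neighborhood of $[r_-,1]$.

Next we introduce the rule. Let $\eta=z_0-\kappa(z)$, let $\beta>0$ be small, and put $y^\beta=\beta\sum\omega_j(1,-z_j)$. For $Z\in B'$ with $z_0\in J$, consider the following equations in $(I^\beta,\mu^\beta)$:
$$
\begin{aligned}
H\big(I^\beta,\mu^\beta(1,-z_0)+y^\beta\big)&=\bar\ell+\rho\beta\textstyle\sum z_j,\\
(1,-z_0)\cdot\hat u\big(I^\beta,\mu^\beta(1,-z_0)+y^\beta\big)&=-\beta^2\eta.
\end{aligned}\tag{7}
$$
At $\beta=0$ they are solved by $(h(z_0),\mu(z_0))$. The Jacobian there is triangular, because $(1,-z_0)\cdot u^*(z_0)=0$. Its first diagonal entry is $\ell_I>0$, and its second is negative by (R2). Hence (7) has a solution which is smooth in $(Z,\beta)$, and
$$I^\beta=h(z_0)+\frac{\beta}{\ell_I}\sum\big[(\rho+\omega_jw^*)z_j-\omega_jq^*\big]+O(\beta^2),\tag{8}$$
where $\ell_I,q^*,w^*$ are evaluated on the indifference curve at $z_0$.

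Take smooth cutoffs $\chi_1(z_0),\chi_2(z_0)\in[0,1]$ supported in $\operatorname{int}J$, with $\chi_1=1$ near $J_0$ and $\chi_2=1$ near the support of $\chi_1$. For $M\ge\beta^{-2}$ define
$$V(Z)=\frac{\bar\ell}{\rho}+\beta\sum z_j+\frac1M\int_{r_-}^{z_0}\big[\tilde\mu+\chi_2(\mu^\beta-\mu)\big](r,z)\,dr.$$
Then $\nabla V\cdot f(Z,u)=y(Z)\cdot u$, where
$$y(Z)=\big[\tilde\mu+\chi_2(\mu^\beta-\mu)\big](1,-z_0)+y^\beta+O(1/M).$$
This remainder, and those in (8)–(10), are uniform in the $C^2$ norm. Near the support of $\chi_1$, the equation $H(\hat I,y(Z))=\rho V(Z)$ therefore has a smooth solution $\hat I=I^\beta+O(1/M)$. Set
$$G=\tilde h+\chi_1(\hat I-h)+(1-\chi_1)\beta\sum z_j,\qquad R(Z,u)=\ell(G(Z),u)+y(Z)\cdot u-\rho V(Z).$$

We have $\min_uR=H(G,y)-\rho V$. Where $\chi_1=1$, this is nonnegative because $G\ge\hat I$, and it is zero when $z_0\in J_0$. Elsewhere it is positive for small $\beta$, by (6).

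For $z_0\in J_0$ let $\bar u(Z)=\hat u(G,y)$. Then $\bar u=u^*(z_0)+O(\beta)$, and by (7) this feedback generates
$$\dot\eta=-M\beta^2\eta+O(1),\qquad \dot z_j=\omega_jw^*(\kappa+\eta)\,(\kappa+\eta-z_j)+O(\beta).\tag{9}$$
Let $S=\{Z\in B:|\eta|\le2\beta\}$, on which $z_0\in J_0$. For large $M$ we have $\eta\dot\eta<0$ whenever $\beta/2\le|\eta|\le2\beta$. On $S$ the Jacobian of (9) is
$$\begin{pmatrix}-M\beta^2+O(1)&O(1)\\O(1)&Df^\kappa+O(\beta)\end{pmatrix}.$$
Under (L), its symmetric part has all eigenvalues below $\rho/2$ if we take first $\beta$ small and then $M$ large.

Finally, we put $G$ in a form which an epidemic can produce. By (8),
$$G=\tilde h(z_0)+\beta\Big[A_0(z_0)+\sum A_j(z_0)z_j\Big]+O(\beta^2),\qquad A_1,\dots,A_d>0,\tag{10}$$
with coefficients independent of $\beta$ and $M$. Use the coordinates $L=(\log z_0,\dots,\log z_d)$. All partial derivatives of $G$ are positive. A vector $(a_0,a)$ tangent to a level set has $a_0=O(\beta)|a|$, so the Hessian of $G$ takes on it the value
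$$\beta\sum A_jz_ja_j^2+O(\beta^2)|a|^2,$$
which is positive unless the vector is zero. By compactness, $W=e^{\lambda G}$ has a positive definite Hessian in $L$ for large $\lambda$.

Let $W^*$ be the Legendre transform of $W$, and let $\mathcal D=\nabla W(\log B')\subset(0,\infty)^{d+1}$. Consider the polynomials with positive coefficients
$$P_k(Z)=\sum_{\gamma\in k\mathcal D\cap\mathbb Z^{d+1}}e^{-kW^*(\gamma/k)}Z^\gamma.$$
We claim that $k^{-1}\log P_k\to W$ in $C^2(\log B)$. Such approximations are familiar (Tian, 1990; Calafiore et al., 2020), and the proof is short.

Put $D(a,L)=W(L)+W^*(a)-a\cdot L$ and $b=a-\nabla W(L)$. Uniformly for $a\in\mathcal D$ and $L\in\log B$,
$$D\ge c|b|^2,\qquad D=\tfrac12b^\top\nabla^2W(L)^{-1}b+O(|b|^3),$$
and $\mathcal D$ contains a ball of fixed radius about $\nabla W(L)$. Give $\gamma$ the weight $e^{-kD(\gamma/k,L)}$. The total weight is $P_ke^{-kW}$ and lies between a positive constant and $Ck^{d+1}$, which proves uniform convergence.

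Under the normalized weights, the gradient of $k^{-1}\log P_k$ is the mean of $\gamma/k$, and its Hessian is $k$ times the covariance of $\gamma/k$. Riemann sums of mesh $k^{-1/2}$, dominated by a Gaussian, show that the mean and covariance of $\sqrt k(\gamma/k-\nabla W)$ converge uniformly to $0$ and $\nabla^2W$. This proves the claim.

It follows that $\lambda^{-1}\log(k^{-1}\log P_k)\to G$ in $C^2(B)$. For large $k$, the function $s\mapsto\lambda^{-1}\log(s/k)$ is increasing with values in $(0,1)$ on the range of $\log P_k$. It thus extends to a smooth distribution function. We have proved the following.

**Proposition 2.** *For small $\beta$ and then large $M$:*

*(a) $R\ge0$ on $B'\times U$, and $R(Z,\bar u(Z))=0$ when $z_0\in J_0$.*

*(b) On $S$, $\bar u$ and $G$ are within $O(\beta)$ of $u^*(\kappa(z))$ and $h(\kappa(z))$. Under $\bar u$, $\eta\dot\eta<0$ whenever $\beta/2\le|\eta|\le2\beta$. If (L) holds, the same eigenvalue bound holds for (9) on $S$.*

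*(c) $G$ is a $C^2(B)$ limit of functions $\psi(\log P)$, where $P$ is a nonconstant polynomial with nonnegative coefficients and $\psi$ is a smooth distribution function with compactly supported density.*

## 5 The Population Structure

We now fix $G$ and build an economy whose prevalence is close to $G(Z)$ under every policy. The marginal effects of policy must be close as well, so we need a suitable norm.

A *process* $A_t$ is a quantity depending on the policy up to time $t$. Given a policy $u$ and a bounded measurable $\xi:[0,\infty)\to\mathbb R^2$, let $A'$ and $A''$ be the first two derivatives of $A$ under $u+\vartheta\xi$ at $\vartheta=0$. Let $\|\cdot\|_1$ and $\|\cdot\|_2$ be the $L^1$ and $L^2$ norms for $e^{-\rho t}dt$ on $[0,\infty)$. Define $\|A\|$ as the least constant $C$ such that, for all $u$ and $\xi$,
$$\sup_t|A_t|\le C,\quad\|A'\|_1\le C\|\xi\|_1,\quad\|A'\|_2\le C\|\xi\|_2,\quad\|A''\|_1\le C\|\xi\|_2^2.$$
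The product and chain rules give
$$
\begin{gathered}
\|A\tilde A\|\le4\|A\|\|\tilde A\|,\qquad\|\Phi(A)\|\le C\|\Phi\|_{C^2}(1+\|A\|)^2,\\
\|\Phi(A+\tilde A)-\Phi(A)\|\le C(\|\tilde A\|+\|\tilde A\|^2),
\end{gathered}\tag{11}
$$
where the last constant depends on $\|A\|$ and $\|\Phi\|_{C^3}$. Variations vanish at negative times, so lagging a process defined on $\mathbb R$ does not increase its norm. The norm of an integral of processes is at most the integral of their norms.

A *history* consists of a policy on $(-\infty,0)$ and a path $Z$ in $B$ on $(-\infty,0]$ with speed at most $\max|f|$. For $t\ge0$ we continue $Z$ by (5). All estimates below are uniform over histories. The variational equations of (5) decay exponentially, so $\|Z\|<\infty$. By Proposition 2(c) and (11), we may fix $P$ and $\psi$ so that $\|\psi(s)-G(Z)\|$ is as small as we wish, where $s=\log P(Z)$. Both $\|s\|$ and $\|\dot s\|$ are finite.

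Consider first a continuum of groups $\theta\in\mathbb R$, distributed according to $\psi$, which differ only in their susceptibility. For a large integer $m$, let $x_\theta$ be the bounded solution on $\mathbb R$ of
$$\dot x_\theta=m^2\big[q(1-x_\theta)e^{m(s-\theta)}-wx_\theta\big].\tag{12}$$
Solving this linear equation gives
$$1-x_{\theta,t}=\int_0^\infty K_t(a)\exp\big(-e^{m(s_t-\theta)}aQ_t(a)\big)\,da,\tag{13}$$
where
$$K_t(a)=w_{t-a/m^2}\exp\Big(-\int_0^aw_{t-b/m^2}\,db\Big),\qquad Q_t(a)=\frac1a\int_0^aq_{t-b/m^2}\,e^{m(s_{t-b/m^2}-s_t)}\,db.$$
Note that $\int_0^\infty K_t(a)\,da=1$. Using $1-e^{-A}=\int_0^\infty e^{-b}\mathbf 1_{\{b<A\}}\,db$ and integrating over $\theta$, we obtain the exact formula
$$\int x_{\theta,t}\,d\psi(\theta)=\int_0^\infty\!\!\int_0^\infty K_t(a)\,e^{-b}\,\psi\Big(s_t+\frac1m\log\frac{aQ_t(a)}{b}\Big)\,da\,db.\tag{14}$$

In the following bounds, constants do not depend on $m$. Since $w\ge1$, we have $\|K(a)\|\le C(1+a)^2e^{-a}$. The exponent in $Q(a)$ has norm at most $Ca/m$, because $\|\dot s\|<\infty$. Since $q\ge1-\bar p>0$, this gives $Q(a)\ge ce^{-Ca/m}$, and (11) then gives $\|\log Q(a)\|\le Ce^{Ca/m}$. The term added to $s_t$ in (14) thus has norm at most
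$$\frac Cm\big(|\log a|+|\log b|+e^{Ca/m}\big).$$
Applying (11) and integrating, we find for large $m$
$$\Big\|\int x_\theta\,d\psi(\theta)-\psi(s)\Big\|\le\frac Cm.$$

For fixed $m$, the map $\theta\mapsto x_\theta$ is Lipschitz in this norm on bounded sets. This follows by differentiating (13) in $\theta$ and using (11), since $Ae^{-A}$ has bounded derivatives on $[0,\infty)$. Given $\nu>0$, we can therefore choose $(P,\psi)$, then $m$, and then finitely many $\theta_k$ with positive weights $N_k$ summing to one, such that
$$\Big\|\sum_kN_kx_{\theta_k}-G(Z)\Big\|\le\frac\nu2.\tag{15}$$

It remains to generate the factor $e^{ms}=P(Z)^m=\sum_\gamma c_\gamma Z^\gamma$ in (12) by contagion. Writing $\mathbf 1_j$ for the unit vectors, (5) implies
$$\frac d{dt}Z^\gamma=q\sum_{j=0}^d\gamma_j\omega_jZ^{\gamma-\mathbf 1_j}-w(\gamma\cdot\omega)Z^\gamma.$$
This is the linearization of Carleman (1932). Its signs, and the places of $q$ and $w$, are exactly those of (1) at low prevalence.

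For small $\sigma>0$, we therefore introduce a core group $c$, a relay group for each $\gamma$ with $1\le|\gamma|\le m\deg P$, and the groups $\theta_k$:
$$
\begin{aligned}
\dot x_c&=q(1-x_c)x_c-w\sigma x_c,\\
\dot x_\gamma&=q(1-x_\gamma)\sum_{j=0}^d\gamma_j\omega_jx_{\gamma-\mathbf 1_j}-w(\gamma\cdot\omega)x_\gamma,\\
\dot x_{\theta_k}&=m^2\Big[q(1-x_{\theta_k})\,e^{-m\theta_k}\sigma^{-1}\sum_\gamma c_\gamma x_\gamma-wx_{\theta_k}\Big].
\end{aligned}\tag{16}
$$
Here $x_{\mathbf 0}$ stands for $\sigma x_c$. Give the core and each relay group the share $\sigma$, and divide the remaining population in proportion to the $N_k$. System (16) has the form (1), except that some infection rates are zero.

In the variables $Y=(x_c,x_\gamma/\sigma,x_{\theta_k})$, the system and its aggregate prevalence depend smoothly on $\sigma$ up to $\sigma=0$. At $\sigma=0$, every history gives the solution with $x_c=1$, $Y_\gamma=Z^\gamma$ and $x_{\theta_k}$ as in (13). The states of these solutions form a bounded set $\mathcal A$, invariant under every policy. Along them the Jacobian is bounded and triangular, with diagonal entries below a negative constant. Its transition matrix therefore decays exponentially, uniformly over policies.

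This stability lets us pass to nearby systems. For a system $\dot Y=F(Y,u)$ affine in $u$, the variations start at zero and solve
$$\dot Y'=F_YY'+F_u\xi,\qquad\dot Y''=F_YY''+F_{YY}(Y',Y')+2F_{Yu}(Y',\xi).\tag{17}$$
Let $F$ tend to the limit system in $C^2$ near $\mathcal A$, and let the distance between its initial state and that of a limit solution $Y^\circ$ in $\mathcal A$ tend to zero. Variation of constants gives $\sup_t|Y_t-Y^\circ_t|\to0$, uniformly over policies, since the nonlinear remainder is quadratic. The transition matrix along $Y$ then also decays exponentially. Young's convolution inequality bounds $\|Y'\|_1$, $\|Y'\|_2$ and $\|Y''\|_1$ by constant multiples of $\|\xi\|_1$, $\|\xi\|_2$ and $\|\xi\|_2^2$. Subtracting the two copies of (17), whose coefficients differ uniformly by $o(1)$, and applying the inequality again gives $\|Y-Y^\circ\|\to0$ on $t\ge0$.

Choose $\sigma$ small, and then any economy with parameters close enough to those of (16). Let $\mathcal N$ be the closure of the set of states reachable from states in $[0,1]^n$ whose $Y$ coordinates are within $\sigma$ of $\mathcal A$. By the preceding paragraph, $\mathcal N$ lies in as small a neighborhood of $\mathcal A$ as we wish. The same paragraph therefore applies from every state in $\mathcal N$. Put $Z(x)=(x_{\mathbf 1_0},\dots,x_{\mathbf 1_d})/\sigma$. Histories with constant $Z$ and $u=(1,1)$ give a continuous right inverse of this map on $B$. Together with (15), this proves the following.

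**Proposition 3.** *For every $\nu>0$ there is a nonempty open set of economies, each with a compact set of states $\mathcal N$ invariant under all policies and a linear map $Z(x)$, such that:*

*(a) For each initial state in $\mathcal N$ there is an initial state in $B$ for (5) with $\|I-G(Z)\|\le\nu$. Under every policy, $Z(x_t)$ and its time derivative are within $\nu$ of $Z_t$ and $\dot Z_t$.*

*(b) The map $Z(x)$ has a continuous right inverse from $B$ into the interior of $\mathcal N$ relative to $[0,1]^n$.*

Prevalence on $\mathcal N$ can be kept below any given number greater than $I^+$, since the same is true of $\tilde h$. Thus, if $\bar p+\bar vI^+/(1-I^+)<1$, every policy can be financed with $\tau<1$. For the loss (3), $I^+$ may be taken as small as we like.

## 6 Optimal Policy Rules

We now solve (2) in these economies. Constants may depend on $G$ and $V$, but not on $\nu$, which we take small. Let the initial state belong to
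$$\Omega=\{x\in\mathcal N:|\eta(Z(x))|\le\beta\},$$
and let $Z_t$ be as in Proposition 3(a). The error $E=\ell(I,u)-\ell(G(Z),u)$ has $\|E\|\le C\nu$ by (11). By the definition of $R$,
$$\mathcal C[u]=V(Z_0)+\int_0^\infty e^{-\rho t}\big[R(Z_t,u_t)+E_t\big]\,dt.\tag{18}$$

Let $u$ be optimal. The first variation of $\int e^{-\rho t}E\,dt$ at $u$ is linear in $\xi$ and bounded by $C\nu\|\xi\|_1$. It therefore equals $\int e^{-\rho t}g_t\cdot\xi_t\,dt$ for some $g$ with $|g_t|\le C\nu$. Define
$$\pi_{j,t}=\int_t^\infty\exp\Big(-\int_t^a(\rho+\omega_jw)\Big)R_{z_j}(Z_a,u_a)\,da,\qquad\Psi_t(Z,u)=R(Z,u)+\pi_t\cdot f(Z,u)+g_t\cdot u.$$
Then $\rho\pi-\dot\pi=\partial_Z\Psi_t(Z_t,u_t)$. Integration by parts shows that the first variation of $\mathcal C$ is $\int e^{-\rho t}\partial_u\Psi_t\cdot\xi\,dt$. Since $\Psi_t$ is convex in $u$, it follows that $u_t$ minimizes $\Psi_t(Z_t,\cdot)$ over $U$ for almost every $t$.

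Suppose that $Z_t\in S$. The planner could switch at time $t$ to the feedback $\bar u$, which stays in $S$ and has $R=0$. This would leave earlier losses unchanged, so optimality and (18) give
$$\int_t^\infty e^{-\rho(a-t)}R(Z_a,u_a)\,da\le C\nu.$$
Since $R$ is smooth and nonnegative on the larger set $B'\times U$, Taylor's formula gives $|R_Z|\le C\sqrt R$ on $B\times U$. The Cauchy–Schwarz inequality now yields $|\pi_t|\le C\sqrt\nu$.

At such times, $\Psi_t$ is obtained from $R$ by changing $y(Z)$ by $O(\sqrt\nu)$ in $C^2$. On the convex set $J_0\times[r_-,1]^d$, its minimizer $\bar u_t(Z)$ and its minimum $\Psi_t^*(Z)$ over $U$ therefore satisfy
$$\|\bar u_t-\bar u\|_{C^1}+\|\Psi^*_t\|_{C^2}\le C\sqrt\nu.\tag{19}$$
So $u_t=\bar u(Z_t)+O(\sqrt\nu)$ for as long as $Z_t\in S$. Initially $|\eta|<2\beta$, and by Proposition 2(b), $|\eta|$ falls whenever it lies in $[\beta/2,2\beta]$. Hence $Z_t$ never leaves $S$. By Proposition 3(a), $|\eta(Z(x_t))|$ also falls whenever it is near $\beta$, so $x_t$ never leaves $\Omega$.

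For uniqueness, assume (L) and let $\tilde u$ be another optimal policy from the same state. Its auxiliary path $\tilde Z$ also stays in $S$. Write $\Delta u=\tilde u-u$, $\Delta Z=\tilde Z-Z$ and $\zeta_t=\tilde u_t-\bar u_t(\tilde Z_t)$. Taylor's formula for $E$ along the segment from $u$ to $\tilde u$ gives
$$\mathcal C[\tilde u]-\mathcal C[u]\ge\int_0^\infty e^{-\rho t}\big[R(\tilde Z,\tilde u)-R(Z,u)+g\cdot\Delta u\big]\,dt-C\nu\|\Delta u\|_2^2.$$
Integrating $\pi\cdot\Delta\dot Z$ by parts, we may replace the bracket by
$$\Psi_t(\tilde Z,\tilde u)-\Psi_t(Z,u)-\partial_Z\Psi_t(Z,u)\cdot\Delta Z.$$
Here $\Psi_t(Z,u)=\Psi_t^*(Z)$, and $\partial_Z\Psi_t(Z,u)=\nabla\Psi_t^*(Z)$ by the envelope theorem. By (4) and (19), the expression is at least $c|\zeta|^2-C\sqrt\nu\,|\Delta Z|^2$. Thus
$$0\ge c\|\zeta\|_2^2-C\sqrt\nu\,\big(\|\Delta Z\|_2^2+\|\Delta u\|_2^2\big).\tag{20}$$

In the coordinates $(\eta,z)$ the set $S$ is convex. By Proposition 2(b) and (19), the distance $\Delta_t$ between the two paths in these coordinates satisfies $\Delta_0=0$ and $\dot\Delta\le\Lambda\Delta+C|\zeta|$, for a fixed $\Lambda<\rho/2$. Multiplying by $e^{-\rho t/2}$ and using Young's inequality gives $\|\Delta Z\|_2\le C\|\zeta\|_2$. Also $|\Delta u|\le|\zeta|+C|\Delta Z|$. For small $\nu$, (20) then forces $\zeta=0$ and $\tilde u=u$. Since limits of optimal paths are optimal, uniqueness implies continuous dependence on the initial state.

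Choosing $\beta$, then $M$, then $\nu$, and writing $z(x)$ for the last $d$ coordinates of $Z(x)$, we obtain the following.

**Proposition 4.** *For any rates $\omega_j>0$, rule $\kappa$ and $\varepsilon>0$, there is a nonempty open set of economies, each with a compact set of states $\Omega$ and a linear map $z(x)$, such that:*

*(a) Every optimal path from $\Omega$ stays in $\Omega$. With $z_t=z(x_t)$, for almost every $t\ge0$,*
$$|\dot z_t-f^\kappa(z_t)|+|u_t-u^*(\kappa(z_t))|+|I_t-h(\kappa(z_t))|\le\varepsilon.$$

*(b) The map $z(x)$ has a continuous right inverse from $[r_-,1]^d$ into the interior of $\Omega$ relative to $[0,1]^n$.*

*(c) Under (L), the optimal path from each state in $\Omega$ is unique and depends continuously on that state.*

The rule need not be monotone, so these economies can make it optimal to respond to a past intervention either by reinforcing it or by reversing it. The conclusion concerns global optima, and does not presume that first order conditions are sufficient.

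## 7 Cycles and Chaos

Let $X$ be a smooth vector field on a closed Riemannian manifold $\mathcal M$, and let $\varphi:\mathcal M\to\operatorname{int}J$ be smooth. We now encode this pair in a rule.

Put $X_1=X/w^*(\varphi)$ and $d=2\dim\mathcal M+1$. Takens (1981, Theorem 3) shows that, for a generic pair $(X_1,\varphi)$ of class $C^d$, the map
$$\Gamma=(\varphi,X_1\varphi,\dots,X_1^{d-1}\varphi):\mathcal M\to\mathbb R^d$$
is an embedding. Embeddings form an open set, so after an arbitrarily small smooth change of $(X,\varphi)$ we may assume that $\Gamma$ is one. We identify $\mathcal M$ with its image. In coordinates $\xi\in\mathbb R^d$, the first $d-1$ components of $X_1$ are then $\xi_2,\dots,\xi_d$.

Let $A$ be the companion matrix with characteristic polynomial $(\lambda+1)^d$, so that $(A\xi)_k=\xi_{k+1}$ for $k<d$. Choose an inner product with $\langle\xi,A\xi\rangle<0$ for $\xi\ne0$. Let $T$ be a thin closed tube around $\mathcal M$, and $\varpi$ the nearest point projection, both for this inner product. Near $T$ define
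$$X_2(\xi)=X_1(\varpi\xi)+A(\xi-\varpi\xi).$$
This field has the form $(\xi_2,\dots,\xi_d,\Phi(\xi))$. It points strictly into $T$, because $\xi-\varpi\xi$ is orthogonal to $X_1(\varpi\xi)$. By taking $T$ thin, we make $D\varpi\,X_2$ as close as we wish to $X_1\circ\varpi$, and $\xi_1$ to $\varphi\circ\varpi$.

Take $\omega_j=j\omega_1$, and write
$$\prod_{i\ne j}\Big(1+\frac\lambda{\omega_i}\Big)=\sum_{k=0}^{d-1}b_{jk}\lambda^k,\qquad\prod_{i=1}^d\Big(1+\frac\lambda{\omega_i}\Big)=\sum_{k=0}^db_k\lambda^k.$$
Define
$$z_j=\sum_{k=0}^{d-1}b_{jk}\xi_{k+1},\qquad\kappa=\sum_{k=0}^{d-1}b_k\xi_{k+1}+b_d\Phi(\xi).$$
The first $d$ polynomials are linearly independent, as evaluation at the points $-\omega_j$ shows. So $\xi\mapsto z$ is invertible. Comparing coefficients, the derivative of $z_j$ along $X_2$ is $\omega_j(\kappa-z_j)$.

On $T$, both $z_j$ and $\kappa$ equal $\xi_1+O(1/\omega_1)$, and so lie in $\operatorname{int}J$ for large $\omega_1$. Extend $\kappa$ from a neighborhood of $T$ to a rule. Near $T$, the field $f^\kappa$ is then $w^*(\kappa)X_2$. Its projection on $\mathcal M$ is as close as we wish to $w^*(\varphi)X_1=X$.

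Now apply Proposition 4 with a small enough tolerance, and intersect $\Omega$ with the set of states for which $\xi\in T$. Optimal paths cannot leave this intersection, and on it we put $\Pi(x)=\varpi(\xi)$. Proposition 4(b) gives a right inverse of $\Pi$ and shows that the intersection has nonempty interior.

Finally, multiplying all the $\omega_j$ by $c$, while keeping $\kappa$ and the map $\xi\mapsto z$ fixed, multiplies $f^\kappa$ by $c$. So (L) holds for all small $c>0$. This proves our main result.

**Proposition 5.** *Let $\bar p<1$ and $\rho>0$, let $\ell$ satisfy (A), and let $J$ be regular. Let $X$ be a smooth vector field on a closed Riemannian manifold $\mathcal M$, let $\varphi:\mathcal M\to\operatorname{int}J$ be smooth, and let $\varepsilon,c>0$.*

*(a) For some $n$ there is a nonempty open set of $n$-group economies with the following property. Each has a compact set of states $\Omega$ with nonempty interior, and a smooth map $\Pi:\Omega\to\mathcal M$ with a continuous right inverse. Every optimal path from $\Omega$ stays in $\Omega$, and $\Pi_t=\Pi(x_t)$ satisfies, for almost every $t\ge0$,*
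$$|\dot\Pi_t-cX(\Pi_t)|\le c\varepsilon,\qquad|u_t-u^*(\varphi(\Pi_t))|\le\varepsilon,\qquad|I_t-h(\varphi(\Pi_t))|\le\varepsilon.$$

*(b) If $c$ is small enough, given the other data, the economies can be chosen so that the optimal path from each state in $\Omega$ is unique and depends continuously on that state.*

Taking $\mathcal M$ to be a circle and $c=1$, optimal policy and output oscillate forever, with approximately any prescribed profile of intensities in $\operatorname{int}J$ and any prescribed period. The period may be arbitrarily short compared with $1/\rho$. These fluctuations are created by the planner, since by Proposition 1 any constant policy would lead the same economy to a steady state.

Part (b) yields chaos, by the standard argument for topological horseshoes (Kennedy and Yorke, 2001). Let $X$ be the suspension of a horseshoe diffeomorphism of the sphere (Smale, 1967). Choose it so that, in a chart, the strips $Q_\pm=\{|a\mp\frac12|\le\frac14,\ |b|\le1\}$ of the square $Q=[-1,1]^2$ are mapped by
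$$(a,b)\mapsto\pm\big(8(a\mp\tfrac12),\ \tfrac b8+\tfrac12\big).$$
Let $\varphi$ take two distinct values $\varphi_\pm$ near $Q_\pm$ in the cross section.

For small $\varepsilon$, $\Pi_t$ crosses this section transversally at intervals of at most $2/c$. The crossing which follows one in $Q_\pm$ lies within $1/4$ of its horseshoe image. The right inverse of $\Pi$ gives an arc of initial states projecting onto $[-1,1]\times\{0\}$. By part (b), all crossings vary continuously along this arc.

Suppose that the $k$-th crossings of a subarc lie in $Q$ and join its vertical sides. For either sign, there is a smaller subarc whose $k$-th crossings lie in $Q_\pm$ and join the vertical sides of that strip. Its next crossings have $|b|<1$ and run between $a<-1$ and $a>1$. So a further subarc has $(k+1)$-th crossings which lie in $Q$ and join its vertical sides. Intersecting nested compact subarcs realizes every infinite sequence of signs.

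Two paths which stay close enough to each other have the same signs. Hence there are $2^k$ optimal paths, any two of which are a fixed distance apart at some time before $2k/c$. We conclude as follows.

**Proposition 6.** *Under the assumptions of Proposition 5, take distinct $\varphi_\pm\in\operatorname{int}J$ and $\varepsilon>0$. In a nonempty open set of economies, the optimal paths from a compact set with nonempty interior are unique and form a continuous semiflow with positive topological entropy. For every sequence of signs, one of these paths has policy within $\varepsilon$ of the corresponding $u^*(\varphi_\pm)$ around its successive returns to a cross section.*

In particular, with the loss (3) and any discount rate, the optimal tax can be chaotic both under imperfect prevention and under treatment.

## 8 Prevention vs Treatment

We now return to an arbitrary economy with both instruments available. Multiplying $q$ and $w$ by the same factor changes only the speed at which (1) is traversed. Replacing prevention by treatment thus makes the epidemic run faster, and this restricts the optimal mix. We use a change of time, as in Dubovitskii and Milyutin (1965).

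Let $(x,u)$ be optimal, and let $\mathcal C_t$ be its remaining cost discounted to time $t$, so that $\dot{\mathcal C}_t=\rho\mathcal C_t-\ell(I_t,u_t)$. Take a measurable $\lambda_t>0$ with $\lambda_tu_t\in U$, and put $T(t)=\int_0^tda/\lambda_a$. The path which at date $T(t)$ has state $x_t$ and policy $\lambda_tu_t$ is admissible. Integrating the derivative of $e^{-\rho T(t)}\mathcal C_t$ shows that its cost exceeds $\mathcal C_0$ by
$$\int_0^\infty e^{-\rho T(t)}\Big[\frac{\ell(I_t,\lambda_tu_t)-\rho\mathcal C_t}{\lambda_t}-\big(\ell(I_t,u_t)-\rho\mathcal C_t\big)\Big]\,dt.$$

For each rational $\lambda$, set $\lambda_t=\lambda$ where this is admissible and makes the bracket negative, and $\lambda_t=1$ elsewhere. Optimality forces the first set of times to be null. Hence, for almost every $t$, the value $\lambda=1$ minimizes the bracket among admissible values. The derivative of the bracket there is
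$$\Theta_t=(1+v_t)\ell_v-(1-p_t)\ell_p+\rho\mathcal C_t-\ell.$$
Raising $\lambda$ is possible unless $p_t=0$ or $v_t=\bar v$. Lowering it is possible unless $v_t=0$ or $p_t=\bar p$. This gives our last result.

**Proposition 7.** *Assume (A). Along every optimal path of every economy, for almost every $t$, $\Theta_t<0$ implies $p_t=0$ or $v_t=\bar v$, while $\Theta_t>0$ implies $v_t=0$ or $p_t=\bar p$. When both instruments are interior,*
$$(1-p_t)\ell_p-(1+v_t)\ell_v=\dot{\mathcal C}_t.$$
*For the loss (3), $\Theta_t=\rho\mathcal C_t-\frac12I_t^2\big[1-(p_t+v_t)^2\big]$.*

At an interior point, the cheapest way to achieve a given reproduction number has $(1-p)\ell_p=(1+v)\ell_v$. Relative to this static condition, the planner leans towards prevention when the remaining cost is rising, in order to postpone the future. The planner leans towards treatment when it is falling. Infection rates and group structure enter only through the aggregate path.

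## 9 Conclusion

With imperfect prevention and a fixed regular loss, the multi-group SIS model can make approximately any smooth law of motion for the intensity of policy optimal. Convergence results obtained for a homogeneous population therefore cannot extend to heterogeneous ones without restrictions on their structure. The rule for the mix of instruments needs no such restrictions.

Ours is a possibility result. The economies constructed have many groups with widely different rates, including a small core in which the disease cannot be eradicated. Their planner is nearly indifferent among a range of constant policies. They form an open set, but we do not claim that they are typical. We approximate the law of motion, so individual trajectories may drift from those of the given flow, and we prove uniqueness only for slow flows. How few groups suffice for cycles or chaos, and which restrictions on contacts restore convergence, remain open.

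## References

1. Boldrin, M., Montrucchio, L. (1986). On the indeterminacy of capital accumulation paths, Journal of Economic Theory 40, 26–39
2. Calafiore, G.C., Gaubert, S., Possieri, C. (2020). Log-sum-exp neural networks and posynomial models for convex and log-log-convex data, IEEE Transactions on Neural Networks and Learning Systems 31, 827–838
3. Carleman, T. (1932). Application de la théorie des équations intégrales linéaires aux systèmes d'équations différentielles non linéaires, Acta Mathematica 59, 63–87
4. Dubovitskii, A.Ya., Milyutin, A.A. (1965). Extremum problems in the presence of restrictions, USSR Computational Mathematics and Mathematical Physics 5(3), 1–80
5. Gersovitz, M., Hammer, J.S. (2004). The economical control of infectious diseases, Economic Journal 114, 1–27
6. Goenka, A., Liu, L. (2012). Infectious diseases and endogenous fluctuations, Economic Theory 50, 125–149
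7. Goenka, A., Liu, L., Nguyen, M.H. (2014). Infectious diseases and economic growth, Journal of Mathematical Economics 50, 34–53
8. Goldman, S.M., Lightwood, J. (2002). Cost optimization in the SIS model of infectious disease with treatment, Topics in Economic Analysis and Policy 2, Article 4
9. Kennedy, J., Yorke, J.A. (2001). Topological horseshoes, Transactions of the American Mathematical Society 353, 2513–2530
10. La Torre, D., Malik, T., Marsiglio, S. (2019). Optimal control of prevention and treatment in a basic macroeconomic-epidemiological model, arXiv:1910.03383
11. Lajmanovich, A., Yorke, J.A. (1976). A deterministic model for gonorrhea in a nonhomogeneous population, Mathematical Biosciences 28, 221–236
12. Rowthorn, R., Toxvaerd, F. (2012). The optimal control of infectious diseases via prevention and treatment, CEPR Discussion Paper 8925
13. Sanders, J.L. (1971). Quantitative guidelines for communicable disease control programs, Biometrics 27, 883–893
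14. Sethi, S.P. (1974). Quantitative guidelines for communicable disease control programs: a complete synthesis, Biometrics 30, 681–691
15. Sheffield, S. (2020). Best and worst policy control in low-prevalence SEIR, arXiv:2009.07792
16. Smale, S. (1967). Differentiable dynamical systems, Bulletin of the American Mathematical Society 73, 747–817
17. Smale, S. (1976). On the differential equations of species in competition, Journal of Mathematical Biology 3, 5–7
18. Sorger, G. (1990). On the optimality of given feedback controls, Journal of Optimization Theory and Applications 65, 321–329
19. Takens, F. (1981). Detecting strange attractors in turbulence, in (Rand, D.A., Young, L.S., eds.) "Dynamical Systems and Turbulence", Lecture Notes in Mathematics 898, 366–381 (Springer: Berlin)
20. Tian, G. (1990). On a set of polarized Kähler metrics on algebraic manifolds, Journal of Differential Geometry 32, 99–130
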